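\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\Gg}[1]{\tilde{C}_{#1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title[Thresholding with unequal variances]{On positive definite thresholding of covariance matrices with unequal variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Correlation matrices of bounded rank can be soft thresholded without losing positive semidefiniteness. We ask what remains of this when the variances are not all equal. Suppose that a continuous function $f$, applied entrywise, preserves positivity of matrices of all sizes and rank at most three whose diagonal entries take only the two values $v<1$ and $1$. We prove that $f$ extends holomorphically from $[-\sqrt v,\sqrt v]$ to the ellipse with foci $\pm v$ and vertices $\pm(1+\sqrt{1+8v})/4$, and that this domain is optimal. Thus such an $f$ cannot vanish near $0$ without deleting every variable of the smaller variance. In rank two, by contrast, soft thresholding is possible for every finite set of variances.

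For rank at least three and a compact set of variances $V\subset(0,1]$ properly containing $\{1\}$, we determine which compact subsets of $[-\min V,\min V)$ can be thresholded, and we classify the continuous preservers whenever $\sum_{v\in V}(1-v)=\infty$. For $m$ fixed variances and large rank $n$, we find the faithfulness constant of a sufficiently close symmetric pair of points to leading order; it decays like $n^{-m}$.
\end{abstract}
\maketitle

\section{Introduction}
A common way to sparsify a covariance matrix $M=(m_{ij})$ is to replace it by $f[M]=(f(m_{ij}))$, where $f$ vanishes on a set $K$ of values regarded as noise. If $f[M]$ is to be positive semidefinite for every covariance matrix $M$, then $f$ must be a power series with nonnegative coefficients \cite{schoenberg,rudin}, so a nonzero $f$ cannot vanish on an interval; see \cite{GR} for the statistical context. Damase and Pascoe \cite{DP} showed that correlation matrices of bounded rank behave differently. For every $n$ and every compact $K\subset[-1,1)$, some nonzero continuous $f$ vanishes on $K$ and preserves positivity of all correlation matrices of rank at most $n$. They measured the cost of doing so by a faithfulness constant $\tau_{K,n}$.

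Their setting restricts both the rank and the diagonal. We keep the first restriction and ask how far the second can be relaxed. For instance, can one still threshold if every variance is either $1$ or $0.99$?

\begin{definition}
A {\bf variance set} is a compact set $V\subset(0,1]$ containing $1$. We write $v_0=\min V$. For $n\ge2$, let $\cP_n(V)$ be the set of continuous $f:[-1,1]\to\R$ such that $f[M]$ is positive semidefinite whenever $M$ is a real positive semidefinite matrix, of any size, with rank at most $n$ and diagonal entries in $V$. We call such functions {\bf preservers}.
\end{definition}

The condition $\max V=1$ is a choice of units. Geometrically, $f\in\cP_n(V)$ means that $f(\langle x,y\rangle)$ is a positive definite kernel on a union of concentric spheres in $\R^n$. In particular, $\cP_n(\{1\})$ consists of the continuous positive definite functions on $S^{n-1}$.

\begin{definition}
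A nonempty compact set $K\subset[-v_0,v_0)$ is {\bf thresholdable} if some $f\in\cP_n(V)$ vanishes on $K$ and has $f(v_0)>0$. The {\bf faithfulness constant} $\tau_{K,n}(V)$ is the supremum of the $\tau\ge0$ for which there is an $f$ with
\[ f(1)=1,\qquad f|_K=0,\qquad f(t)-\tau t\in\cP_n(V). \]
If there is no such $\tau$, we put $\tau_{K,n}(V)=0$.
\end{definition}

\begin{remark}
A preserver with $f(v_0)=0$ erases the row and column of every variable of variance $v_0$, which is why we exclude it. The last displayed condition says that $f[M]\succeq\tau M$ for every admissible $M$, and it implies $f(v_0)\ge\tau v_0$. For $V=\{1\}$ it says that $f$ is positive definite with linear Gegenbauer coefficient at least $\tau$. Hence $\tau_{K,n}(\{1\})$ is the constant of \cite{DP}.
\end{remark}

Our main result, Theorem \ref{analytic}, is that for $n\ge3$ a second variance forces analyticity. If $0<v<1$, then every $f\in\cP_n(\{v,1\})$ agrees on $[-\sqrt v,\sqrt v]$ with a function that is holomorphic and bounded by $f(1)$ on an explicit ellipse. Neither the interval nor the ellipse can be enlarged (Theorem \ref{sharp}). So the question above has a negative answer, however close the two variances are. The bound on the rank is also sharp. For $n=2$ and finite $V$, every $K$ is thresholdable (Theorem \ref{ranktwo}), although with two or more variances an infinite $K$ requires a function that is not H\"older continuous (Theorem \ref{holder}).

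For $n\ge3$ and a general variance set with at least two elements, the outcome is decided by the Blaschke sum $\sum_{v\in V}(1-v)$. If it diverges, the preservers are exactly the sums of a power series with nonnegative coefficients and a soft thresholder, in the sense of \cite{DP}, that sees only the variables of variance $1$ (Theorem \ref{classification}). If it converges, this description fails (Theorem \ref{density}). The thresholdable sets are the finite sets in the convergent case, and the finite sets of nonpositive numbers in the divergent case (Theorem \ref{existence}). Finally, \cite{DP} found that thresholding a pair $\{\pm\varepsilon\}$ has faithfulness tending to $3/(n+2)$ as $\varepsilon\to0$, for $n\ge4$. Theorem \ref{gap} shows that with $m$ fixed variances and $\varepsilon=o(n^{-m/2})$ the faithfulness is asymptotic to $(2m+1)!!\,n^{-m}\prod_{v\in V}v^2$ as $n\to\infty$.

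The closest earlier results shrink the family of test matrices in Schoenberg's theorem. Rudin \cite{rudin} used Toeplitz matrices of rank at most three. Guillot, Khare and Rajaratnam \cite[Theorem C]{GKR} used matrices of rank at most two, and Belton, Guillot, Khare and Putinar \cite{BGKP2} used Hankel matrices of rank at most three. These theorems do not assume continuity, as we do, but in each of them the diagonal entries of the test matrices fill an interval. The discrete Schoenberg theorem of \cite[Theorem 1.1]{DP2} concerns partially specified matrices with no bound on the rank. On a single sphere, Ziegel \cite{ziegel} showed that positive definiteness gives $\lfloor(n-2)/2\rfloor$ derivatives in the interior. We know of no earlier result that derives analyticity from bounded rank and finitely many diagonal values.

\section{Background}
The facts about orthogonal polynomials quoted here can be found in \cite{szego}. The letter $C$ denotes constants that may change from line to line.

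\subsection{Kernels on concentric spheres}
Put $\alpha=(n-2)/2$, and let $\Gg k=C_k^{\alpha}/C_k^{\alpha}(1)$ be the normalized Gegenbauer polynomial. It is the Chebyshev polynomial $T_k$ for $n=2$ and the Legendre polynomial $P_k$ for $n=3$. Let $\nu_n$ be the law of one coordinate of a uniform point of $S^{n-1}$, and let $d_k=O(k^{n-2})$ be the dimension of the space of spherical harmonics of degree $k$. The $k$th Gegenbauer coefficient of $t\mapsto f(ut)$ is
\[ \hat f_k(u)=d_k\int f(ut)\,\Gg k(t)\,d\nu_n(t). \]
By Schoenberg's theorem \cite{schoenberg}, a continuous $f$ is positive definite on $S^{n-1}$ exactly when all $\hat f_k(1)\ge0$, and then $\sum_k\hat f_k(1)=f(1)$.

Let $R=\{\sqrt v:v\in V\}$ be the set of radii. For finitely supported $\xi:R\to\R$, write
\[ Q_k^f(\xi)=\sum_{r,s\in R}\xi_r\xi_s\,\hat f_k(rs),\qquad \xi[\psi]=\sum_{r\in R}\xi_r\psi(r). \]
The next lemma is an instance of the matrix-valued Schoenberg theorem (see \cite{hannan}).

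\begin{lemma}\label{criterion}
A continuous $f$ lies in $\cP_n(V)$ if and only if $Q_k^f(\xi)\ge0$ for all $k$ and $\xi$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the uniform probability measure on $S^{n-1}$, and let $Y$ be a real spherical harmonic of degree $k$ and norm one. The Funk--Hecke formula gives
\[ Q_k^f(\xi)=d_k\sum_{r,s}\iint f(\langle rx,sy\rangle)\,\xi_rY(x)\,\xi_sY(y)\,d\sigma(x)\,d\sigma(y), \]
which is nonnegative for a preserver. Conversely, if all the forms are nonnegative and $0<\rho<1$, then $\sum_k\rho^k\hat f_k(rs)\Gg k(\langle x,y\rangle)$ is a positive definite kernel on $R\times S^{n-1}$ by the Schur product theorem. These Abel means tend to $f(\langle rx,sy\rangle)$ as $\rho\to1$.
\end{proof}

The cone $\cP_n(V)$ is closed under products and shrinks as $n$ or $V$ grows. We will also use the {\bf cap kernels} from \cite[Theorem 4.1]{DP}. For $0<r<1$, the autocorrelation of a spherical cap of radius $\frac12\arccos r$ is a continuous positive definite function $\kappa_r$ that vanishes on $[-1,r]$ and is positive on $(r,1]$. We scale it to have constant Gegenbauer coefficient $1$, so that $\kappa_r-1$ is also positive definite.

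\subsection{Monomials}
Write $t^j=\sum_k\gamma_{j,k}\Gg k(t)$. Then $\gamma_{j,k}\ge0$ and $\sum_k\gamma_{j,k}=1$, and $\gamma_{j,k}=0$ unless $j-k$ is even and nonnegative. If $f=\sum c_jt^j$ with $\sum|c_j|<\infty$, then
\begin{equation}\label{forms}
Q_k^f(\xi)=\sum_jc_j\gamma_{j,k}\,\xi[r^j]^2.
\end{equation}
As $j\to\infty$, the measure $|t|^jd\nu_n$ has mass of order $j^{-(n-1)/2}$ and concentrates at $\pm1$. Hence, for fixed $n$ and $k$,
\begin{equation}\label{gammalower}
\gamma_{j,k}\ge j^{-n}\quad\text{for all large } j\equiv k \pmod 2.
\end{equation}

\subsection{Growth on ellipses}
For $u>c>0$, let
\[ E(c,u)=\{z\in\mathbb C:|z-c|+|z+c|<2u\}. \]
The Fourier coefficients of $\Gg k(\cos\theta)$ are nonnegative, so
\begin{equation}\label{charfn}
\Gg k(\cos\theta)=\EE\,e^{i\theta X_k}
\end{equation}
for a symmetric integer random variable with $|X_k|\le k$. Thus $\Gg k(\cosh\eta)=\EE\cosh(\eta X_k)\le e^{k\eta}$ for $\eta\ge0$. The triangle and Cauchy--Schwarz inequalities give, for $x>1$,
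\begin{equation}\label{ellipse}
\sup_{E(1,x)}|\Gg k|=\Gg k(x),\qquad \Gg k(x)^2\le\Gg k(2x^2-1).
\end{equation}
We will repeatedly use {\bf Pringsheim's theorem}: a power series with nonnegative coefficients and finite radius of convergence is singular at the rightmost point of its circle of convergence.

\subsection{Derivative estimates}
Darboux's estimate and the identity $(C_k^\alpha)'=2\alpha C_{k-1}^{\alpha+1}$ show that, for fixed $n$, $m$ and $r<1$,
\begin{equation}\label{darboux}
\sup_{|t|\le r}\Big|\frac{d^m}{dt^m}\Gg k(t)\Big|\le C(k+1)^{m-\alpha}.
\end{equation}
For $n=2$ this follows directly from $T_k(\cos\theta)=\cos k\theta$. For Legendre polynomials, $P_k^{(m)}(1)=\frac{(k+m)!}{2^mm!\,(k-m)!}$ when $m\le k$, and the addition theorem gives
\[ P_k(r)^2+2\sum_{m=1}^k\frac{(k-m)!}{(k+m)!}(1-r^2)^mP_k^{(m)}(r)^2=1. \]
Keeping a single term, we obtain for all $k,m\ge0$ and $|r|<1$
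\begin{equation}\label{addition}
P_k^{(m)}(r)^2\le\Big(\frac2{1-r^2}\Big)^m m!\;P_k^{(m)}(1).
\end{equation}

\section{Two variances and analyticity}
For $0<v\le1$, let
\[ u_v=\frac{1+\sqrt{1+8v}}4 \]
be the positive fixed point of $u\mapsto2u^2-v$. For $v<1$ we have $\sqrt v<u_v<1$, and we put $E_v=E(v,u_v)$.

\begin{theorem}\label{analytic}
Let $n\ge3$, $0<v<1$ and $f\in\cP_n(\{v,1\})$. There is a function $F$, holomorphic on $E_v$ and continuous on its closure, such that
\[ F=f\ \text{ on }[-\sqrt v,\sqrt v],\qquad |F|\le f(1)\ \text{ on }E_v. \]
The Taylor coefficients of $F$ at $v$ are nonnegative.
\end{theorem}

The proof uses the fact that $v$ occurs as an inner product in two ways. It is a diagonal value on the small sphere, so the regularity of $f$ at $v$ controls the decay of the coefficients $\hat f_k(v)$. It is also an interior value of the inner product between the two spheres, and there that decay gives back more regularity than was assumed.

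\begin{proof}
We may take $n=3$, so that $\alpha=\frac12$. Put $r=\sqrt v$ and
\[ a_k=\hat f_k(v),\qquad b_k=\hat f_k(r),\qquad c_k=\hat f_k(1). \]
By Lemma \ref{criterion}, $a_k,c_k\ge0$ and $b_k^2\le a_kc_k$. Since $\sum a_k=f(v)$ and $\sum c_k=f(1)$, all three sequences are absolutely summable. Expanding $f(vt)=f(r\cdot rt)$ in two ways gives
\begin{equation}\label{twoways}
\sum_ka_kP_k(t)=\sum_kb_kP_k(rt),\qquad -1\le t\le1.
\end{equation}

\emph{Step 1: the $a_k$ decay faster than every power of $k$.} Fix $s>0$ and an integer $m\ge s$. For $h>0$ define
\[ D_hg=\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}g(jh). \]
This functional annihilates polynomials of degree less than $2m$ and sends $\theta\mapsto e^{ix\theta}$ to $(2\sin(xh/2))^{2m}$. By \eqref{charfn}, $D_h[P_k(\cos\theta)]\ge0$, and
\[ \int_0^\infty D_h[P_k(\cos\theta)]\,\frac{dh}{h^{1+s}}=c\;\EE|X_k|^s, \]
where $0<c<\infty$ depends only on $m$ and $s$.

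Next put $\Phi_k(x)=P_k(r\cos\sqrt x)$ for $x\ge0$. Each derivative of $\cos\sqrt x$ is bounded on $[0,\infty)$. So \eqref{darboux} gives $|\Phi_k|\le C(k+1)^{-\alpha}$ and $|\Phi_k^{(m)}|\le C(k+1)^{m-\alpha}$. The Taylor polynomial of $\Phi_k$ of degree $m-1$ at $0$, evaluated at $\theta^2$, is annihilated by $D_h$. Therefore
\[ \big|D_h[P_k(r\cos\theta)]\big|\le C(k+1)^{-\alpha}\min\{1,(k+1)h^2\}^m. \]
Put $t=\cos\theta$ in \eqref{twoways}, apply $D_h$, and integrate against $h^{-1-s}dh$. Tonelli's theorem gives
\begin{equation}\label{bootstrap}
\sum_ka_k\,\EE|X_k|^s\le C\sum_k|b_k|(k+1)^{s/2-\alpha}.
\end{equation}
Let $A_s=\sum a_k(k+1)^s$. By Cauchy--Schwarz, the right side of \eqref{bootstrap} is at most $C(f(1)A_{s-1})^{1/2}$. Since $\EE X_k^2=P_k'(1)=k(k+1)/2$, for $k,s\ge1$ we have
\[ \EE|X_k|^s\ge(\EE|X_k|)^s\ge(\EE X_k^2/k)^s=\big((k+1)/2\big)^s. \]
Hence $A_{s-1}<\infty$ implies $A_s<\infty$. As $A_0=f(v)$, every $A_s$ is finite.

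\emph{Step 2: the derivatives at $v$.} The $b_k$ also decay faster than every power, so \eqref{twoways} can be differentiated termwise. At $t=1$ we get
\[ B_m:=\sum_ka_kP_k^{(m)}(1)=r^m\sum_kb_kP_k^{(m)}(r),\qquad 0\le B_m<\infty. \]
By Cauchy--Schwarz and \eqref{addition},
\[ B_m^2\le v^mf(1)\sum_ka_kP_k^{(m)}(r)^2\le f(1)\Big(\frac{2v}{1-v}\Big)^mm!\,B_m. \]
Thus $B_m/m!\le f(1)(2v/(1-v))^m$. For $u\ge v$, rearranging nonnegative terms gives
\[ \Lambda(u):=\sum_ka_kP_k(u/v)=\sum_m\frac{B_m}{m!\,v^m}(u-v)^m. \]
This power series has nonnegative coefficients and a positive radius of convergence, which we write as $U-v$ with $v<U\le\infty$.

\emph{Step 3: the domain.} By \eqref{ellipse}, $F(z)=\sum a_kP_k(z/v)$ is holomorphic on $E(v,U)$. For $u>r$, Cauchy--Schwarz and \eqref{ellipse} give
\begin{equation}\label{quadratic}
\Big(\sum_k|b_k|P_k(u/r)\Big)^2\le f(1)\,\Lambda(2u^2-v).
\end{equation}
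So $G(z)=\sum b_kP_k(z/r)$ is holomorphic on $E(r,U')$, where $U'=\sqrt{(U+v)/2}>r$. Both $F$ and $G$ equal $f$ on $[-v,v]$, so they agree on the intersection of the two ellipses, which is convex.

If $U<u_v$, then $2U^2-v<U$, that is, $U<U'$. In that case $G$ continues $\Lambda$ analytically through $U$, contrary to Pringsheim's theorem. Hence $U\ge u_v$, and so $U'\ge u_v$. As $u_v>r$, we have $F=G=f$ on $[-r,r]$.

Finally, let $r<u<u_v$, so that $v<2u^2-v<u$. Since $\Lambda$ is nondecreasing, \eqref{quadratic} gives $\Lambda(u)^2=G(u)^2\le f(1)\Lambda(u)$. By monotone convergence, $\Lambda(u_v)\le f(1)$. By \eqref{ellipse}, the series for $F$ converges uniformly on $\overline{E_v}$ and is bounded there by $f(1)$.
\end{proof}

\begin{remark}
The bound also limits approximate thresholding. Let $0<\varepsilon<v$, and let $\omega>0$ be the harmonic measure of $[-\varepsilon,\varepsilon]$ in $E_v\setminus[-\varepsilon,\varepsilon]$ at the point $v$. If $f$ is as in the theorem, $f(1)=1$ and $|f|\le\delta$ on $[-\varepsilon,\varepsilon]$, then the two-constants theorem gives $f(v)\le\delta^\omega$.
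\end{remark}

Up to boundary regularity, Theorem \ref{analytic} describes the linear span of the preservers on $[-\sqrt v,\sqrt v]$.

\begin{theorem}\label{sharp}
Let $n\ge3$ and $0<v<1$. Let $G$ be holomorphic on $E_v$ and real on the real axis, with all derivatives continuous up to the boundary. Then $G$ agrees on $[-\sqrt v,\sqrt v]$ with a difference of two members of $\cP_n(\{v,1\})$. Moreover, Theorem \ref{analytic} fails if $E_v$ is replaced by a larger connected open set, or $[-\sqrt v,\sqrt v]$ by a larger interval.
\end{theorem}
\begin{proof}
Put $r=\sqrt v$. We first prove an extension principle. Suppose that $g$ is smooth near $[-r,r]$, and that $a_k=\hat g_k(v)$ and $b_k=\hat g_k(r)$ satisfy
\begin{equation}\label{extend}
a_k>0\ \text{ for all }k,\qquad\sum_kb_k^2/a_k<\infty.
\end{equation}
Extend $g|_{[-r,r]}$ smoothly to $[-1,1]$, so that $\sum|\hat g_k(1)|<\infty$, and set
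\[ p=\sum_k\big(|\hat g_k(1)|+b_k^2/a_k\big)\Gg k,\qquad f=g+\kappa_r\,p. \]
Then $f=g$ on $[-r,r]$. The product $(\kappa_r-1)p$ is positive definite, so $\hat f_k(1)\ge b_k^2/a_k$. By Lemma \ref{criterion}, $f\in\cP_n(\{v,1\})$.

Next, suppose that $H$ is holomorphic on $E(1,\cosh\beta)$, with $q$ derivatives continuous up to the boundary. Shifting the contour in the Fourier integral of $H(\cos\theta)$ and integrating by parts shows that the $j$th Chebyshev coefficient of $H$ is $O(j^{-q}e^{-j\beta})$. Only the $T_j$ with $j\ge k$ contribute to $\hat H_k(1)$, each with weight at most $d_k$. Therefore
\begin{equation}\label{decay}
\hat H_k(1)=O(k^{n-2-q}e^{-k\beta}).
\end{equation}

Define $\eta>0$ by $\cosh\eta=u_v/r$. Then $\cosh2\eta=u_v/v$. Take $q=2n$ and
\[ F_0(z)=\sum_k(k+1)^{-q-2}\,\frac{\Gg k(z/v)}{\Gg k(u_v/v)}. \]
Bernstein's inequality for trigonometric polynomials implies that $\sup_{E_v}|P'|\le Ck\sup_{E_v}|P|$ for every polynomial $P$ of degree $k$. So $F_0$ has $q$ derivatives continuous on $\overline{E_v}$. The $k$th coefficient of $F_0(vt)$ is at least $(k+1)^{-q-2}e^{-2k\eta}$. By \eqref{decay}, the corresponding coefficient of $G(vt)$ is at most a constant multiple of this in absolute value. Note also that $E(r,u_v)\subset E_v$. Hence, for $L$ large, both $g=LF_0$ and $g=LF_0+G$ satisfy
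\[ a_k\ge(k+1)^{-q-2}e^{-2k\eta},\qquad b_k=O(k^{n-2-q}e^{-k\eta}). \]
Thus $b_k^2/a_k=O(k^{-2})$ and \eqref{extend} holds. This proves the first assertion.

Apply it to $G(z)=\sum_{j=1,2,4,8,\dots}e^{-\sqrt j-2j\eta}\,T_j(z/v)$. Substituting $z=v(\zeta+\zeta^{-1})/2$ and using Hadamard's gap theorem, we see that $\partial E_v$ is a natural boundary for $G$. So the two preservers cannot both continue to a larger domain. Lastly, $\kappa_r(t)+\kappa_r(-t)$ is a preserver by Lemma \ref{criterion}, and its zero set is exactly $[-r,r]$.
\end{proof}

\section{Existence and the Blaschke condition}
We now turn to general variance sets. The following lemma is a version of the classical principle that positivity of an analytic kernel propagates; compare \cite{donoghue}.

\begin{lemma}\label{propagate}
Let $(q_{ij})_{i,j\ge0}$ be real and symmetric with $\sum|q_{ij}|<\infty$. Suppose that the kernel $\sum q_{ij}x^iy^j$ is positive definite on a set $Z\subset(-1,1)$ with $\sum_{x\in Z}(1-|x|)=\infty$. Then $(q_{ij})$ is positive semidefinite, and so the kernel is positive definite on $(-1,1)$.
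\end{lemma}
\begin{proof}
The matrix defines a bounded quadratic form on $\ell^2$, which is nonnegative on the span of the vectors $(x^i)_{i\ge0}$, $x\in Z$. A vector orthogonal to this span is the coefficient sequence of an $H^2$ function vanishing on $Z$, and such a function is zero by Blaschke's theorem. So the span is dense.
\end{proof}

\begin{theorem}\label{classification}
Let $n\ge3$, and let $V$ be a variance set with $\sum_{v\in V}(1-v)=\infty$. Put $w=\sup(V\setminus\{1\})$. Then $f\in\cP_n(V)$ if and only if
\[ f(t)=\sum_{j\ge0}c_jt^j+h(t),\qquad c_j\ge0,\quad\sum_jc_j<\infty, \]
where $h$ is continuous, positive definite on $S^{n-1}$, and zero on $[-\sqrt w,\sqrt w]$. In particular, $h=0$ if $w=1$.
\end{theorem}
\begin{proof}
Such functions are preservers, because $h(m_{ij})=0$ unless $m_{ii}=m_{jj}=1$. Conversely, let $f\in\cP_n(V)$, and put $u=u_w$ and $R'=R\setminus\{1\}$. If $w<1$, then $w\in V$, and Theorem \ref{analytic} gives a real analytic $F$ on $(-u,u)$ that equals $f$ on $[-\sqrt w,\sqrt w]$. If $w=1$, then $u=1$, and the same theorem with $v\to1$ shows that $F=f$ is real analytic on $(-1,1)$. In either case $F(rs)$ is a real analytic kernel on $J=(-\sqrt u,\sqrt u)$. Testing on rank one matrices shows that it is positive definite on $R'\subset J$.

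Let $O$ be the open set of points of $J$ having a neighborhood on which this kernel is positive definite. Given $\rho\in J$, for small $\delta>0$ the expansion
\begin{equation}\label{local}
F\big((\rho+\delta x)(\rho+\delta y)\big)=\sum_{i,j}q_{ij}x^iy^j
\end{equation}
has $\sum|q_{ij}|<\infty$. By Lemma \ref{propagate}, $\rho\in O$ as soon as the kernel is positive definite on some set with an accumulation point in $(\rho-\delta,\rho+\delta)$. It follows that $O$ is closed in $J$. It also follows that $O$ is nonempty when $w<1$, since $R'$ is then an infinite subset of $[0,\sqrt w]\subset J$.

Suppose that $w=1$. The Taylor series of $f$ at $v_0$ has nonnegative coefficients by Theorem \ref{analytic}. By Pringsheim's theorem it represents $f$ for $|t-v_0|<1-v_0$, and by continuity it sums to $f(1)$ at $t=1$. Take $\rho=\sqrt{v_0}$ and $\delta=1-\rho$. The polynomial $(\rho+\delta x)(\rho+\delta y)-v_0$ has nonnegative coefficients with sum $1-v_0$, so \eqref{local} holds with $\sum|q_{ij}|=f(1)$. Since $1-r\ge(1-r^2)/2$, Lemma \ref{propagate} applies to $Z=\{(r-\rho)/\delta:r\in R'\}\subset[0,1)$. So $O$ is nonempty in this case too.

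Hence $O=J$. At $\rho=0$ the matrix $(q_{ij})$ is diagonal with entries $c_j\delta^{2j}$, where $c_j=F^{(j)}(0)/j!$. Lemma \ref{propagate} gives $c_j\ge0$, and Pringsheim's theorem gives $F=\sum c_jt^j$ on $(-u,u)$. If $w=1$, the continuity of $f$ completes the proof.

Let $w<1$ and fix $k$. For $|r|<u$ put $\Psi(r)=(\sqrt{c_j\gamma_{j,k}}\,r^j)_j\in\ell^2$. Then $\hat f_k(rs)=\langle\Psi(r),\Psi(s)\rangle$ for $r,s\in R'$. The Cauchy--Schwarz inequality for $Q_k^f$ gives
\[ \Big|\sum_{r\in R'}\xi_r\hat f_k(r)\Big|^2\le\hat f_k(1)\,\Big\|\sum_{r\in R'}\xi_r\Psi(r)\Big\|^2. \]
By the Riesz representation theorem, some $\beta\in\ell^2$ with $\|\beta\|^2\le\hat f_k(1)$ satisfies
\[ \sum_j\beta_j\sqrt{c_j\gamma_{j,k}}\;r^j=\hat f_k(r)=\sum_jc_j\gamma_{j,k}\,r^j,\qquad r\in R'. \]
Both series converge for $|r|<u$, and $R'$ has an accumulation point there because $\sqrt w<u$. So their coefficients agree, which yields $\sum_jc_j\gamma_{j,k}\le\|\beta\|^2\le\hat f_k(1)$. Summing over $k$ gives $\sum c_j\le f(1)$. The same inequality shows that $h=f-\sum c_jt^j$ has nonnegative Gegenbauer coefficients.
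\end{proof}

When the Blaschke sum converges, negative Taylor coefficients can be offset by high powers of $t$, as happens for preservers in fixed dimension \cite{BGKP1,KT}.

\begin{theorem}\label{density}
Let $n\ge2$, and let $V$ be a variance set with $|V|\ge2$ and $\sum_{v\in V}(1-v)<\infty$. For every continuous positive definite $g$ on $S^{n-1}$ there are $f_N\in\cP_n(V)$ with $f_N(v_0t)\to g(t)$ uniformly on $[-1,1]$. Consequently, for each $t_0\in[-v_0,v_0)$ some preserver is negative at $t_0$, and the description in Theorem \ref{classification} fails.
\end{theorem}
\begin{proof}
After truncating and perturbing, we may assume that $g=\sum_{k\le d}g_k\Gg k$ with every $g_k>0$. Let $p(t)=g(t/v_0)$, so that $Q_k^p=0$ for $k>d$. Fix $k\le d$ and let $e\in\{0,1\}$ be its parity. With $q_i(z)=z^i-v_0^i$, write
\[ \xi[r^{2i+e}]=v_0^i\,\xi[r^e]+y_i,\qquad y_i=\xi[r^eq_i(r^2)]. \]
By \eqref{forms}, $Q_k^p$ is a quadratic form in $\xi[r^e],y_1,\dots,y_d$, in which $\xi[r^e]^2$ has coefficient $v_0^{-e}g_k>0$. Completing the square, we find $L>0$ such that
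\begin{equation}\label{deficit}
Q_k^p(\xi)\ge-L\sum_{i=1}^dy_i^2\qquad\text{for all }k\le d\text{ and all }\xi.
\end{equation}

Let $W$ be the Banach algebra of real power series $\sum\beta_mz^m$ with finite norm $\sum|\beta_m|(m+1)^n$. Let $B$ be the Blaschke product with simple zeros at the points of $V\setminus\{1\}$. We smooth it in the standard way, putting $\varphi(z)=(1-z)^{2n+6}B(z)$. On the unit circle, away from $1$, we have
\[ \frac{B'(z)}{B(z)}=\sum_{v\in V\setminus\{1\}}\frac{1-v^2}{(z-v)(1-vz)},\qquad |z-v|=|1-vz|\ge\frac{|1-z|}2. \]
Induction gives $B^{(j)}(z)=O(|1-z|^{-2j})$ there. So $\varphi$ has boundary values of class $C^{n+2}$, and hence $\varphi\in W$. It vanishes on $V$.

Let $v_1=\min(V\setminus\{v_0\})$ and fix $\lambda\in(v_0,v_1)$. As $q_i(v_0)=0$, the quotient $q_i/\varphi$ is holomorphic for $|z|<v_1$. Its Taylor polynomial $S_{i,N}$ of degree $N-1$ therefore has norm $O(\lambda^{-N})$ in $W$. The series
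\[ q_i-\varphi S_{i,N}=\sum_{m\ge N}\beta_{i,m}z^m \]
equals $q_i$ on $V$ and has norm at most $C_0\lambda^{-N}$, with $C_0$ independent of $N$. Thus $y_i=\sum_m\beta_{i,m}\,\xi[r^{2m+e}]$, and Cauchy--Schwarz gives
\begin{equation}\label{yi}
y_i^2\le C_0\lambda^{-N}\sum_{m\ge N}|\beta_{i,m}|\,\xi[r^{2m+e}]^2.
\end{equation}
Define
\[ H_N(t)=LC_0\lambda^{-N}\sum_{i=1}^d\sum_{m\ge N}|\beta_{i,m}|(2m+1)^n\,(t^{2m}+t^{2m+1}). \]
Its coefficients are nonnegative and summable. For large $N$, \eqref{forms}, \eqref{gammalower}, \eqref{deficit} and \eqref{yi} show that $Q_k^p+Q_k^{H_N}\ge0$ for every $k$. So $f_N=p+H_N$ is a preserver. On $[-v_0,v_0]$ we have $H_N=O((v_0/\lambda)^{2N})$, which tends to $0$.

For the last assertion, take $g=\kappa_r-1$ with $r\ge t_0/v_0$.
\end{proof}

We can now give the counterpart, for unequal variances, of the existence theorem of \cite{DP}.

\begin{theorem}\label{existence}
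Let $n\ge3$, let $V$ be a variance set with $|V|\ge2$, and let $K\subset[-v_0,v_0)$ be nonempty and compact.
\begin{enumerate}
\item If $\sum_{v\in V}(1-v)<\infty$, then $K$ is thresholdable if and only if it is finite.
\item If $\sum_{v\in V}(1-v)=\infty$, then $K$ is thresholdable if and only if it is finite and contained in $[-v_0,0]$.
\end{enumerate}
In both cases, $K$ is thresholdable if and only if $\tau_{K,n}(V)>0$.
\end{theorem}
\begin{proof}
By Theorem \ref{analytic} with $v=v_0$, a preserver with infinitely many zeros in $[-v_0,v_0]$ vanishes at $v_0$. In case (2), Theorem \ref{classification} shows that one zero in $(0,v_0)$ has the same effect. So the conditions are necessary. It remains to show that they imply $\tau_{K,n}(V)>0$.

In case (2), the polynomial $\prod_{s\in K}(t-s)$ has nonnegative coefficients and a positive linear coefficient. In case (1), Theorem \ref{density} gives a preserver $f_s$ with $f_s(s)=-2$ for each $s\in K$. The product
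\[ \prod_{s\in K}\big(f_s(t)+t+(2-s)\big) \]
vanishes on $K$. When expanded it is a sum of preservers, one of which is a positive multiple of $t$. In either case we finish by dividing by the value at $1$.
\end{proof}

\section{Rank two}
When $n=2$ we have $\alpha=0$, and \eqref{bootstrap} gains nothing. Logarithmic cusps at the variances then become possible.

\begin{theorem}\label{ranktwo}
Let $V$ be a finite variance set and let $\delta>0$. There are $\tau>0$ and a function $f$, supported within distance $\delta$ of $V$, such that $f(t)-\tau t\in\cP_2(V)$. Hence $\tau_{K,2}(V)>0$ for every nonempty compact $K\subset[-v_0,v_0)$.
\end{theorem}
\begin{proof}
Write $I_k(f,x)=\int_{-\pi}^\pi f(x\cos\theta)\cos k\theta\,d\theta$. This is $\hat f_k(x)$ up to a positive factor depending only on $k$. Put $\ell_k=(k+2)^{-1}\log^{-2}(k+2)$.

Choose a nonzero, even, smooth $\beta\ge0$, supported in $(-1,1)$, whose Fourier transform $\hat\beta$ is nonnegative. Then $\hat\beta$ is bounded below by a positive constant on $[-1,1]$. By Whitney's theorem on even functions \cite{whitney}, $\beta(\theta)=\Theta(\theta^2)$ for a smooth $\Theta$, which we may take to be supported in $(-1,1)$. The function $\chi(x)=(\arccos x)^2$ extends analytically past $x=1$, with $\chi'(1)=-2$. For large $j$, define $\psi_j(x)=\Theta(4^j\chi(x))$ near $1$ and $\psi_j=0$ elsewhere. Then $\psi_j$ is smooth and supported in $|x-1|\le4^{-j}$, its $i$th derivative is $O(4^{ij})$ for $i\le2$, and $\psi_j(\cos\theta)=\beta(2^j\theta)$ for $|\theta|\le\pi$.

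List $V$ as $v_0<\dots<v_{m-1}$. Take $J$ so large that $4^{-J}<\delta$ and every ratio $\sqrt{v_iv_{i'}}/v_l$ either equals $1$ or differs from $1$ by more than $4^{-J}$. Let $\psi=\sum_{j\ge J}j^{-2}\psi_j$, which is continuous. We claim that there are $c,C>0$ such that, for all $k$ and all these ratios $x$,
\begin{equation}\label{cusp}
I_k(\psi,1)\ge c\ell_k,\qquad |I_k(\psi,x)|\le C\ell_k,\qquad I_k(\psi,x)=0\ \text{ if }x<1.
\end{equation}
The third statement follows from the support of $\psi$. For the first, note that $I_k(\psi_j,1)=2^{-j}\hat\beta(2^{-j}k)\ge0$, and keep only the least $j\ge J$ with $2^j\ge k$. For the second, put $b=2$ if $x=1$ and $b=4$ if $x>1$. The function $\theta\mapsto\psi_j(x\cos\theta)$ is uniformly bounded, has support of measure $O(b^{-j})$, and has second derivative $O(b^{2j})$. (For $x>1$ we use that $|\sin\theta|$ is bounded below on the support.) Integrating by parts twice gives, for $k\ge1$,
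\[ |I_k(\psi,x)|\le C\sum_{j\ge1}j^{-2}b^{-j}\min\{1,b^{2j}/k^2\}. \]
Splitting the sum where $b^j$ passes $k$ shows that it is $O(\ell_k)$. This proves \eqref{cusp}.

Set $f(t)=\sum_lL_l\,\psi(t/v_l)$, and consider the $m\times m$ matrices
\[ A_k=\big(\ell_k^{-1}I_k(f,\sqrt{v_iv_{i'}})\big)_{i,i'}. \]
By \eqref{cusp}, the block of $A_k$ with $i,i'\le l$ involves only $L_0,\dots,L_l$, with coefficients bounded uniformly in $k$. Within this block, $L_l$ occurs only in the last diagonal entry, where its coefficient is at least $c$. Using Schur complements, we can therefore choose $L_0,L_1,\dots$ in turn so that the block is $\succeq(1+2^{-l})I$ for all $k$. Then every $A_k\succeq I$. Subtracting $\tau t$ from $f$ changes only $A_1$, so Lemma \ref{criterion} applies for small $\tau>0$. Dividing by $f(1)\ge\tau$ gives the last assertion.
\end{proof}

The roughness of this example cannot be avoided.

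\begin{theorem}\label{holder}
Let $0<v<1$ and $f\in\cP_2(\{v,1\})$. If $f(1)-f(t)=O((1-t)^\delta)$ for some $\delta\in(0,1]$, then the conclusion of Theorem \ref{analytic} holds.
\end{theorem}
\begin{proof}
We follow the proof of Theorem \ref{analytic}, with $T_k$ in place of $P_k$, $\alpha=0$ and $X_k=\pm k$. By hypothesis, $\sum c_k(1-\cos k\theta)=O(\min\{1,\theta^{2\delta}\})$. Integrating against $\theta^{-1-\delta}d\theta$ over $(0,\infty)$ gives $\sum c_k(k+1)^\delta<\infty$. The right side of \eqref{bootstrap} is thus at most $CA_{s-\delta}^{1/2}$, and again every $A_s$ is finite.

For Step 2, let $1\le m\le k$. On the circle $|z-r|=(1-r)m/(2k)$ we have $|T_k(z)|\le e^{Cm}$, so Cauchy's estimate gives $|T_k^{(m)}(r)|\le(Ck)^m$. Also
\[ T_k^{(m)}(1)=\prod_{j<m}\frac{k^2-j^2}{2j+1}\ge\frac{k^{2m}}{(2e)^mm!}. \]
Hence $T_k^{(m)}(r)^2\le C^mm!\,T_k^{(m)}(1)$, where $C$ depends only on $r$. Using this in place of \eqref{addition} gives $B_m\le f(1)C^mm!$, so $U>v$. Step 3 is unchanged.
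\end{proof}

\section{Explicit faithfulness bounds for finitely many variances}
For finite $V$, a pair of points remains thresholdable. The next theorem shows that each further variance costs a factor of order $n$ in faithfulness. The case $m=1$ agrees with the value $3/(n+2)$ in \cite{DP}.

\begin{theorem}\label{gap}
Let $V$ be a fixed variance set with $m$ elements, and let $\varepsilon_n>0$ satisfy $\varepsilon_n^2n^m\to0$. Then
\[ \lim_{n\to\infty}n^m\,\tau_{\{-\varepsilon_n,\varepsilon_n\},n}(V)=(2m+1)!!\prod_{v\in V}v^2. \]
\end{theorem}
\begin{proof}
Put $\Pi=\prod_{v\in V}v$ and
\[ \mu_j=\gamma_{2j+1,1}=n\int t^{2j+2}d\nu_n=\frac{(2j+1)!!}{(n+2)(n+4)\cdots(n+2j)}. \]
We must show that the faithfulness constant is asymptotic to $\Pi^2\mu_m$. Write $\prod_{v\in V}(1-z/v)=1-\sum_{j=1}^m\beta_jz^j$. Then $|\beta_m|=1/\Pi$, and for every $\xi$,
\begin{equation}\label{relation}
\xi[r]=\sum_{j=1}^m\beta_j\,\xi[r^{2j+1}].
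\end{equation}

\emph{Lower bound.} Let
\[ S=\sum_{j=1}^m|\beta_j|\mu_j^{-1/2},\qquad p(t)=\frac1S\sum_{j=1}^m|\beta_j|\mu_j^{-1/2}\,t^{2j+1}. \]
By \eqref{relation}, \eqref{forms} and Cauchy--Schwarz, $\xi[r]^2\le S^2Q_1^p(\xi)$. So $p(t)-S^{-2}t$ is a preserver. Put $a=p(\varepsilon_n)/\varepsilon_n\in[0,\varepsilon_n^2]$. The function $(p(t)-at)/(1-a)$ equals $1$ at $1$ and vanishes at $\pm\varepsilon_n$. It shows that the faithfulness constant is at least $S^{-2}-\varepsilon_n^2\sim\Pi^2\mu_m$.

\emph{Upper bound.} Suppose that $f(1)=1$, $f(\pm\varepsilon_n)=0$ and $g(t)=f(t)-\tau t\in\cP_n(V)$, where $\tau\ge0$. The estimates below are uniform in $f$, $\tau$ and large $n$.

For $n\ge n_0=4m+8$, the function $g$ is positive definite on the fixed sphere $S^{n_0-1}$, and $|g|\le g(1)\le1$. By \eqref{darboux} in dimension $n_0$, it is uniformly bounded in $C^{2m+2}[-\frac12,\frac12]$. So its Taylor coefficients $g_0,\dots,g_{2m+1}$ at $0$ are uniformly bounded, and
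\begin{equation}\label{taylor}
\Big|g(t)-\sum_{j\le2m+1}g_jt^j\Big|\le C|t|^{2m+2},\qquad|t|\le1.
\end{equation}
As $g(\varepsilon_n)-g(-\varepsilon_n)=-2\tau\varepsilon_n$, this gives $g_1=-\tau+O(\varepsilon_n^2)$.

Next we show that $|g_j|\le1+o(1)$ for $j=2m+1$. The coefficient of $t^j$ in $\Gg k$ vanishes unless $k=j+2i$ with $i\ge0$. In that case its modulus is
\[ \lambda_k=\frac{2^j(\alpha)_{j+i}\;k!}{j!\;i!\;(2\alpha)_k}, \]
where $(x)_k$ is the rising factorial. We compute
\[ \frac{\lambda_{k+2}}{\lambda_k}=\frac{k+j+2\alpha}{k+1+2\alpha}\cdot\frac{k+1}{k-j+2}\cdot\Big(1+\frac{2\alpha-2}{k+2}\Big)^{-1}. \]
The product of the first two factors is at most $1+C/(k+2)$, with $C$ depending only on $j$. So for large $n$ the largest $\lambda_k$ is $\lambda_j=2^j(\alpha)_j/(2\alpha)_j=1+o(1)$. Differentiating the Gegenbauer series of $g$ termwise, as \eqref{darboux} allows, we obtain $|g_j|\le\lambda_j$.

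Finally we use a Vandermonde test vector, as is customary in fixed dimension \cite{BGKP1}. Choose $\xi$ with $\xi[r]=1$ and $\xi[r^{2i+1}]=0$ for $1\le i<m$. By \eqref{relation}, $\xi[r^{2m+1}]^2=\Pi^2$. Since $n\int|t|^{2m+3}d\nu_n=O(n^{-m-1/2})$, \eqref{forms} and \eqref{taylor} give
\[ 0\le Q_1^g(\xi)=g_1+g_{2m+1}\,\mu_m\Pi^2+O(n^{-m-1/2}). \]
Hence $\tau\le(1+o(1))\,\Pi^2\mu_m$.
\end{proof}

\section{Questions and remarks}
Our construction in rank two handles finitely many variances, while \cite[Theorem C]{GKR} excludes soft thresholding when all variances in an interval $(0,a)$ are allowed. We do not know what happens in between.

\begin{question}
For which infinite variance sets is an interval thresholdable in rank two?
\end{question}

\begin{question}
Does Theorem \ref{analytic}, with the open interval $(-\sqrt v,\sqrt v)$, hold without the assumption that $f$ is continuous?
\end{question}

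\subsection{Standardization}
One can always pass to the correlation matrix, threshold it as in \cite{DP}, and then restore the variances. The cutoff for $m_{ij}$ is then proportional to $\sqrt{m_{ii}m_{jj}}$. Cutoffs that vary from entry to entry have been recommended on statistical grounds \cite{cailiu}. Theorem \ref{existence} gives an independent reason for them. In rank three or more, with even two distinct variances, no single continuous rule can zero out all small entries, retain every variable, and preserve positivity for matrices of every size.

\end{document}
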